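# The Price of a Fixed Sensor Order in Multi-Stage Classification with Conditionally Independent Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage classifier reads its sensors in a fixed order and decides only when to stop. A fully adaptive policy also decides which sensor to read next. We determine, up to an absolute constant, how far this freedom can lower the Bayes risk, defined as error probability plus expected measurement cost. We assume a known distribution and finite-valued sensors that are independent given the class. With $K$ sensors and $C$ classes, the worst-case ratio between the best fixed order and the best adaptive policy is $\Theta(\min\{K,C^2\})$. In particular, for two classes no adaptive policy improves on the best multi-stage classifier by more than an absolute constant, whatever the number of sensors, their costs and their noise. This constant is at least $3e/2\approx4.08$. The upper bound is an existence result, and its constant is large.

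## 1 Introduction

Screening and diagnostic systems pay for every measurement they take. Trapeznikov, Saligrama and Castañón [1] model such a system as a chain of reject classifiers: each stage either labels the example or buys the next measurement. Their Theorem 1 gives the Bayes optimal system for a given order of the sensors. They set sensor selection aside on the grounds that, with a few sensors, every order can be tried.

Trying every order still produces one order for all examples. We ask how much better one can do by letting the next sensor depend on the measurements seen so far.

With no assumption on the distribution, the gain can be large. Take a uniform binary label and a free sensor that names, uniformly, one of $K-1$ other sensors. The named sensor shows the label, the rest show fair coins, and each costs $\delta\le 1/(2K)$. An adaptive policy has risk $\delta$, while every fixed order has risk at least $K\delta/2$.

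This example relies on dependence between the sensors. We study the standard model that excludes it, in which the sensors are independent given the class. For a known distribution, finite-valued measurements and unit error penalty, we find the following.

**(A) A limit on improvement.** Every adaptive policy has risk at least $1/(8\cdot10^4C^2)$ times that of the best fixed order. The bound does not depend on the number of sensors, their costs, their noise or the prior.

**(B) A matching example.** With $C(C-1)+2$ sensors the ratio can approach $(C^2-C+1)/2$. With more sensors it can approach $e$ times this value.

**(C) Few stages.** The system in (A) reads its sensors in batches. If the optimal adaptive risk is $R>0$, it needs only $1+\lceil\log_2(1/R)\rceil$ stages.

Our approach is to sample each batch from the sensors that an optimal adaptive policy tends to use. We show that such a batch collects nearly as much evidence as the policy, against all rival classes at once. The main obstacle is that evidence is not monotone: sensors that the policy would have skipped can point to the wrong class. We handle this with a dichotomy for each pair of classes. Either informative sensors are plentiful, so that misleading evidence fades, or they are exhausted, so that the policy's decision can be imitated without them.

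### 1.1 Related Work

**Active Feature Acquisition:** Adaptive sensor selection has been treated as a POMDP [2] and as learning a policy on a graph of sensor subsets [3]. These works construct adaptive policies. We bound what any such policy can gain over the systems of [1] in the conditionally independent model.

**Active Hypothesis Testing:** The closest work is by Naghshvar and Javidi [4], who build on Chernoff [5]. They compare adaptive and non-adaptive sequential tests for a fixed set of repeatable sensors as the error penalty grows. In that limit the ratio is at most $C$, since one can mix the designs that are optimal for the individual classes. Our bounds take no such limit, and the answer is quadratic in $C$. Hollinger, Mitra and Sukhatme [6] separate the two kinds of policy when there are many hypotheses, and suggest that the benefit may be very small for two. In our model the benefit for two classes is bounded but can exceed a factor of four.

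**Stochastic Covering:** Constant adaptivity gaps are known for collecting a target amount of independent nonnegative reward [7] and for exactly evaluating a linear threshold function of independent bits [8]. We borrow their scheme of doubling budgets with a recursion on the probability of not having finished; see also [9]. Sampling several times what an optimal solution would buy is the idea of boosted sampling [10]. These results do not cover Bayes risk, where evidence has both signs and a policy may stop and accept an error. Ma and Tzamos [11] treat non-monotone information, but for a given order of signals.

## 2 Problem Statement

The label $y\in\{1,\dots,C\}$ has prior $\pi$, and classes of zero prior are ignored. Sensor $k\in\{1,\dots,K\}$ costs $\delta_k\ge0$ and returns a measurement $x_k$ in a finite set. Given $y=a$, the measurements are independent with laws $p_a^k$. We write $\mathrm P_a$ and $\mathbf E_a$ for probability and expectation given $y=a$.

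An *adaptive policy* reads sensors one at a time, choosing each from the values seen, and then outputs a label. Its risk is its error probability plus its expected cost. A *fixed-order system* is a policy that always reads a prefix of one permutation of the sensors. Let $R^{\rm ad}$ and $R^{\rm fix}$ be the optimal risks of the two kinds. Thus $R^{\rm fix}$ is the risk given by [1, Theorem 1] for the best order, with an empty free first stage.

Let $\Gamma(K,C)$ be the supremum of $R^{\rm fix}/R^{\rm ad}$ over all instances with $R^{\rm ad}>0$. It is nondecreasing in $K$, since constant sensors can be added.

**Theorem 1.** *For $K\ge3$ and $C\ge2$,*
$$\tfrac12\min\{K-1,\;C^2-C+1\}\;\le\;\Gamma(K,C)\;\le\;\min\{K,\;8\cdot10^4\,C^2\}.$$
*Moreover, $\lim_{K\to\infty}\Gamma(K,C)\ge\frac e2(C^2-C+1)$.*

*Proof.* Sort the sensors by increasing cost and simulate an optimal policy, advancing along the order as far as its requests require. The output is unchanged, and the cost is at most $K$ times that of the most expensive sensor requested. Hence $\Gamma\le K$. The other bounds are Theorems 2 and 3. ∎

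### 2.1 Likelihood Ratios

For classes $a\ne b$, a set $V$ of sensors and $s\in[0,1]$, define
$$r_{ab}(V)=\prod_{k\in V}\frac{p_b^k(x_k)}{p_a^k(x_k)},\qquad h_k^{ab}(s)=1-\mathbf E_a\big[r_{ab}(\{k\})^s\big],$$
with the convention $0^0=0$. A small $r_{ab}$ is evidence for $a$ against $b$. Each $h_k^{ab}$ is continuous and concave, with values in $[0,1]$. The value $h_k^{ab}(1/2)$ is the squared Hellinger distance and is symmetric in $a,b$.

A set $V$ is *adaptively chosen* if it is the set read by a policy, which may use a random seed independent of the measurements. The *transcript* consists of the seed and the values read. We use two standard facts:

- Given the class and the transcript, the unread measurements are independent with their original laws.
- For any event $E$ determined by the transcript,
$$\mathbf E_a[r_{ab}(V)\mathbf 1_E]\le \mathrm P_b(E).\tag{1}$$
Equality holds if, on $E$, the values read are possible under class $a$.

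The next two lemmas are proved in the Appendix. The first says that weak sensors rarely produce strong evidence, however they are chosen.

**Lemma 1.** *If $V$ is adaptively chosen and $0\le s\le1/2$, then*
$$\mathrm P_a\big(r_{ab}(V)^s\le\tfrac12\big)\le12\,\mathbf E_a\sum_{k\in V}h_k^{ab}(s).$$

The second says that a set sampled in advance nearly matches an adaptively chosen one.

**Lemma 2.** *Let $V$ be adaptively chosen, let $q_k=\mathrm P_a(k\in V)$, and let $N\ge1$. Let $S$ contain each sensor $k$ with probability $z_k\ge\min\{1,Nq_k\}$, independently of the other sensors, the seed and the measurements. Then for every $b\neq a$,*
$$\mathrm P_a\big(r_{ab}(S)>N\,r_{ab}(V)\big)\le160/N.$$

The set $S$ does not depend on $b$, so $N=O(C)$ serves all rivals of $a$. Doing this for each of the $C$ classes gives the factor $C^2$.

## 3 Algorithm

Fix an optimal deterministic adaptive policy. Let $A$ be the set it reads, $T$ its cost, $\hat y$ its output and $\varepsilon$ its error probability. Its risk is $R=\varepsilon+\mathbf ET<1$, and we assume $R>0$. Put
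$$N=1280\,C,\qquad B_j=2^{j-1}R,\qquad J=1+\lceil\log_2(1/R)\rceil,$$
so that $1\le B_J<2$.

We build disjoint random batches $S_1,\dots,S_J$, independently of the example to be classified. Write $O_j=S_1\cup\dots\cup S_j$, with $O_0=\emptyset$. Let $\mathcal F_j$ be generated by $S_1,\dots,S_j$ and the measurements in $O_j$.

**Tests.** Each class $a$ has its own test. For a rival $b\ne a$, let $W_j^{ab}$ be the probability that the policy outputs $a$ when the measurements in $O_j$ keep their observed values and all others are drawn from class $b$. The rival is *live at stage $j$* if $W_i^{ab}<1/64$ for all $0\le i\le j$. A rival is therefore dropped once the adaptive policy would itself mistake it for $a$ with constant probability.

Define the posterior odds $u_{ab}(V)=(\pi_b/\pi_a)\,r_{ab}(V)$. Test $a$ *fires* at the first stage $j\in\{1,\dots,J\}$ at which the observed values are possible under $a$ and
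$$\sum_{b\text{ live at }j}u_{ab}(O_j)\le NC\,B_j.\tag{2}$$
Call this stage $\tau_a$, with $\tau_a=\infty$ if there is none.

**Reserves.** At stage $j$, a sensor $k\notin O_{j-1}$ is *eligible* for the pair $\{a,b\}$ if
$$\delta_k\le B_j\quad\text{and}\quad h_k^{ab}(1/2)\ge\frac{\delta_k}{192B_j}.$$
If the eligible sensors cost at least $193B_j$ in total, the pair is *rich* at stage $j$. Its *reserve* is then a set of eligible sensors with cost in $[193B_j,194B_j]$. Otherwise the pair is *poor*, and its reserve consists of all eligible sensors.

Every reserve will be included in $S_j$. This gives two properties.

- **(P1)** If the pair is rich at $j$ and $V$ costs at most $B_j$, then $\sum_{k\in S_j\setminus V}h_k^{ab}(1/2)\ge1$.
- **(P2)** If the pair is poor at $j$ and $V$ costs at most $B_j$, then $\sum_{k\in V\setminus O_j}h_k^{ab}(1/2)\le1/192$.

**Sampling.** Run the policy and cut it off just before its cost would exceed $B_j$. Let $V_j$ be the set of sensors outside $O_{j-1}$ that it reads. Define
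$$q^a_{jk}=\mathrm P_a\big(k\in V_j\mid S_1,\dots,S_{j-1},\ \tau_a\ge j\big),$$
with value $0$ if the condition has probability zero. The event $\{\tau_a\ge j\}$ involves only earlier batches, so the definition is not circular.

> **Algorithm 1: Conversion to a fixed order**
>
> *Design.* For $j=1,\dots,J$, put every reserve in $S_j$. Add each other sensor $k\notin O_{j-1}$ independently with probability $\min\{1,N\sum_aq^a_{jk}\}$.
>
> *Prediction.* Read $S_1,S_2,\dots$ in turn. As soon as a test fires, output its class, breaking ties arbitrarily. If none has fired after $S_J$, output any class.

For each $a$ we have $\sum_k\delta_kq^a_{jk}\le B_j$. So, given the earlier batches, the expected cost of $S_j$ is at most
$$\Big(194\binom C2+NC\Big)B_j\le1377\,C^2B_j.\tag{3}$$

## 4 Risk Bound

**Theorem 2.** *In the model of Section 2, if $R=R^{\rm ad}>0$, some fixed-order system that reads its sensors in at most $1+\lceil\log_2(1/R)\rceil$ batches has risk at most $8\cdot10^4\,C^2R$.*

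*Proof.* Each outcome of the design is a fixed-order system. It therefore suffices to bound the risk averaged over the design, and all probabilities below include this randomness. Put
$$\alpha_j^a=\mathrm P_a(\tau_a\ge j),\qquad Z=\sum_a\pi_a\sum_{j=1}^{J+1}B_j\alpha_j^a.$$
We show that $Z\le30R$, and then bound the risk in terms of $Z$.

**Why a test fails to fire.** Fix $a$. Let $T_a=T$ if $\hat y=a$, and $T_a=\infty$ otherwise. Let $D_j$ be the set of rivals $b$ such that $\{a,b\}$ is rich at every stage $\ell<j$ with $B_\ell\ge T_a$. For $j\le J$, consider four events:

- $E_j^1$: $T_a>B_j$.
- $E_j^2$: some rival that is live at $j-1$ lies outside $D_j$.
- $E_j^3$: $r_{ab}(S_j)>N\,r_{ab}(V_j)$ for some $b\ne a$.
- $E_j^4$: $T_a\le B_j$ and $\sum_{b\in D_j}u_{ab}(A\cup O_{j-1})>CB_j$.

Suppose $\tau_a\ge j$ and none of these occurs. Then $V_j=A\setminus O_{j-1}$, so for every $b\ne a$,
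$$u_{ab}(O_j)=u_{ab}(O_{j-1})\,r_{ab}(S_j)\le N\,u_{ab}(A\cup O_{j-1}).$$
Every rival live at $j$ is live at $j-1$, and hence lies in $D_j$. Thus (2) holds and $\tau_a=j$, almost surely under $\mathrm P_a$.

**First event.** The budgets smaller than $T$ sum to at most $2T$, and $B_1+\dots+B_J<4$. Therefore
$$\sum_{j\le J}B_j\mathrm P_a(E_j^1)\le2\,\mathbf E_aT+4\,\mathrm P_a(\hat y\ne a).\tag{4}$$

**Second event.** Condition on $\mathcal F_{j-1}$. Let $\ell<j$ be the latest stage at which $\{a,b\}$ was poor for some rival $b$ that is live at $j-1$, and fix this $b$. If there is no such stage, $E_j^2$ cannot occur. Otherwise $E_j^2=\{T_a\le B_\ell\}$.

This event is decided by running the policy with budget $B_\ell$. Let $V$ be the set that this run reads outside $O_{j-1}$. By (P2) and Lemma 1 with $s=1/2$, the conditional probability that $r_{ab}(V)\le1/4$ is at most $12/192=1/16$. Applying (1) to the sensors outside $O_{j-1}$,
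$$\mathrm P_a\big(T_a\le B_\ell,\ r_{ab}(V)>\tfrac14\mid\mathcal F_{j-1}\big)\le4W_{j-1}^{ab}<\tfrac1{16}.$$
Hence
$$\mathrm P_a(E_j^2,\ \tau_a\ge j)\le\alpha_j^a/8.\tag{5}$$

**Third event.** Condition on $S_1,\dots,S_{j-1}$ and on $\tau_a\ge j$. This affects only the measurements in $O_{j-1}$, which we treat as a seed. Then $V_j$ is adaptively chosen among the remaining sensors, with marginals $q^a_{jk}$. Lemma 2 applies to $S_j$, and a union bound over the rivals gives
$$\mathrm P_a(E_j^3,\ \tau_a\ge j)\le\frac{160\,C}{N}\,\alpha_j^a=\alpha_j^a/8.\tag{6}$$

**Fourth event.** Condition on all the batches and on the policy's full transcript. We may assume $T_a\le B_J$, since otherwise no $E_j^4$ occurs. Let $i$ be the first stage with $B_i\ge T$, so that $B_i\le R+2T$. Put $u=\sum_{b\ne a}u_{ab}(A)$.

Let $j\ge i$ and $b\in D_j$. The pair $\{a,b\}$ is rich at stages $i,\dots,j-1$, and $A$ fits within each of their budgets. By (P1), the conditional mean of $\sqrt{r_{ab}(O_{j-1}\setminus A)}$ is
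$$\prod_{k\in O_{j-1}\setminus A}\big(1-h_k^{ab}(1/2)\big)\le e^{-(j-i)}.$$
Apply Markov's inequality to the square root of the sum in $E_j^4$, and use subadditivity of the square root. The conditional probability of $E_j^4$ is then at most
$$\frac{e^{-(j-i)}}{\sqrt{CB_j}}\sum_{b\ne a}\sqrt{u_{ab}(A)}\le e^{-(j-i)}\sqrt{u/B_j},$$
where the last step is Cauchy–Schwarz. Multiplying by $B_j$ and summing over $j\ge i$ gives at most
$$\frac{\sqrt{uB_i}}{1-\sqrt2/e}\le3\sqrt{uB_i}\le\tfrac32(u+R+2T).$$
By (1), $\mathbf E_a[u\mathbf 1_{\hat y=a}]\le\sum_{b\ne a}(\pi_b/\pi_a)\mathrm P_b(\hat y=a)$. Averaging over $a$,
$$\sum_a\pi_a\sum_{j\le J}B_j\mathrm P_a(E_j^4)\le\tfrac32(\varepsilon+R+2\,\mathbf ET).\tag{7}$$

**Recursion.** By (5) and (6),
$$\alpha_{j+1}^a\le\tfrac14\alpha_j^a+\mathrm P_a(E_j^1)+\mathrm P_a(E_j^4),\qquad\alpha_1^a=1.$$
Multiply by $\pi_aB_{j+1}=2\pi_aB_j$ and sum over $a$ and $j\le J$. With (4) and (7),
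$$Z\le R+\tfrac12Z+2\big(5\,\mathbf ET+\tfrac{11}2\varepsilon+\tfrac32R\big)\le\tfrac12Z+15R.$$
Thus $Z\le30R$.

**Measurement cost.** Under class $a$, batch $j$ is read only if $\tau_a\ge j$. Given the earlier batches, $S_j$ is independent of this event. By (3), the expected cost is at most $1377\,C^2Z$.

**Error.** An error can arise in three ways.

1. Test $a$ fires after dropping the true class $b$. Under $\mathrm P_b$, the sequence $W_j^{ab}=\mathrm P_b(\hat y=a\mid\mathcal F_j)$ is a nonnegative martingale. It reaches $1/64$ with probability at most $64\,\mathrm P_b(\hat y=a)$. These errors contribute at most $64\varepsilon$ in total.

2. Test $a$ fires while the true class $b$ is live. By (2) and the equality case of (1),
$$\sum_{b\ne a}\pi_b\mathrm P_b(\tau_a=j,\ b\text{ live at }j)=\pi_a\mathbf E_a\Big[\mathbf 1_{\tau_a=j}\sum_{b\text{ live at }j}u_{ab}(O_j)\Big]\le\pi_aNC\,B_j\alpha_j^a.$$
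These errors contribute at most $1280\,C^2Z$.

3. No test fires. This has probability at most $\sum_a\pi_a\alpha_{J+1}^a\le Z/2$, because $B_{J+1}\ge2$.

The risk is therefore at most $2657\,C^2\cdot30R+64R+15R\le8\cdot10^4\,C^2R$. ∎

Error and cost can also be controlled separately. Suppose an adaptive policy has error $\varepsilon>0$ and expected cost $t>0$. Rescale the costs by $\varepsilon/t$ and apply Theorem 2. This gives a fixed-order system whose error and cost are each at most $1.6\cdot10^5C^2$ times those of the policy.

## 5 Examples

We now show that the quadratic dependence on $C$ is necessary. In the examples, a free sensor reveals a likely class, its only rival, and how much evidence is needed to dismiss that rival. Each ordered pair of classes has sensors of its own, which are of little use for any other pair.

**Theorem 3.** *For $1\le m\le C(C-1)$,*
$$\Gamma(m+2,C)\ge\frac{m+1}2,\qquad \Gamma(mn+2,C)\ge\frac{m+1}2\cdot\frac{e\ln n}{2+\ln n}\quad(n\ge2).$$

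*Proof.* **Set up.** Choose $m$ ordered pairs of distinct classes and a distribution $\mu$ on the *levels* $\{1,\dots,n\}$. For small $\gamma>0$, put
$$\beta=\gamma^{mn+1},\qquad\delta=\beta^{2^n},\qquad v_i=\delta\beta^{1-2^i}\le\gamma,\qquad\Delta=mn(n+1)/2.$$
Draw one of the pairs $(a,b)$ uniformly and, independently, a level $i\sim\mu$. Let $y=b$ with probability $v_i$, and $y=a$ otherwise. There are three kinds of sensor.

- A free sensor shows $(a,b,i)$.
- A perfect sensor shows $y$ and costs $\Delta\delta$.
- For each chosen pair $(c,d)$ and each level $k$, a binary sensor $(c,d,k)$ costs $k\delta$. It shows $1$ with probability $1-\gamma$ if $y=c$, with probability $\beta^{2^k}$ if $y=d$, and with probability $\gamma$ otherwise.

Given $y$, the binary sensors are drawn independently of each other and of the free sensor. So all $mn+2$ sensors are conditionally independent.

**Adaptive policy.** Read the free sensor and then sensor $(a,b,i)$. If it shows $1$, output $a$. Otherwise read the perfect sensor, which happens with probability at most $2\gamma$. The error probability is $v_i\beta^{2^i}=\beta\delta$ at every level. Hence
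$$0<R^{\rm ad}\le\delta\,(\mathbf Ei+2\gamma\Delta+\beta).$$

**Fixed order.** We may put the free sensor first. Call the sensors $(a,b,k)$ with $k\ge i$ *decisive* for $(a,b,i)$. Let $\Phi(a,b,i)\le\Delta$ be the sum of the levels of the binary sensors in the order, up to and including the first decisive one.

Fix $(a,b,i)$ with $\mu_i>0$. Its *typical example* has $y=a$, and sensor $(c,d,k)$ shows $1$ exactly when $c=a$. Given $(a,b,i)$, this example has probability at least $(1-\gamma)^{mn+1}$.

Suppose the system stops on this example without reading a decisive sensor or the perfect one. Under class $b$, each binary value it has read has probability at least $\gamma$, except at the sensors $(a,b,k)$ with $k<i$. Those together have probability at least $\beta^{2^i-2}$. So the same transcript occurs together with $y=b$ with probability at least
$$\frac{\mu_i}m\,v_i\,\gamma^{mn}\beta^{2^i-2}=\frac{\mu_i\,\delta}{m\gamma}.$$
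For small $\gamma$, this exceeds $\Delta\delta$, and so does the probability of the transcript together with $y=a$. Whatever the system outputs, its risk then exceeds $\Delta\delta$.

If the system never stops early in this way, it pays at least $\delta\,\Phi(a,b,i)$ on every typical example. In both cases its risk is at least $(1-\gamma)^{mn+1}\delta\,\mathbf E\Phi$. Letting $\gamma\to0$,
$$\Gamma(mn+2,C)\ge\min_{\text{orders}}\mathbf E\Phi\,\big/\,\mathbf Ei.$$

**One level.** For $n=1$ we have $\mathbf E\Phi=(m+1)/2$ and $\mathbf Ei=1$. This proves the first bound.

**Many levels.** For $n\ge2$ we use the usual hard distribution for online bidding (see [12]). Let $\mathrm P(i>t)=1/t$ for $t=1,\dots,n-1$, so that $\mathbf Ei\le2+\ln n$.

Consider a binary sensor of level $k$ in the order. For each pair $p$, let $L_p$ be the highest level of an earlier sensor of that pair, or $1$ if there is none. Since $x\ge e\ln x$ for $x>0$, the contribution of this sensor to $\mathbf E\Phi$ is
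$$\frac1m\sum_{p:\,L_p<n}\frac k{L_p}\;\ge\;\frac em\sum_p\max\Big\{0,\ln\frac k{L_p}\Big\}\;=\;\frac em\int_1^n\#\{p:L_p\le t<k\}\,\frac{dt}t.$$
Fix $t\in[1,n)$, and take the first sensor of level above $t$ from each pair. In order of appearance, these $m$ sensors have counts $m,m-1,\dots,1$ in the integrand. Summing over all sensors gives $\mathbf E\Phi\ge\frac{e(m+1)}2\ln n$, which proves the second bound. ∎

Noise is essential here. If every sensor is a deterministic function of the class, some optimal decision tree has at most $C-1$ internal nodes. Sorting their sensors by cost, as in the proof of Theorem 1, gives a ratio of at most $C-1$.

## 6 Conclusion

For conditionally independent, finite-valued sensors with a known distribution, adaptive sensor selection improves on the best multi-stage classifier by a worst-case factor of $\Theta(\min\{K,C^2\})$. The loss from fixing the order is thus bounded in terms of the number of classes alone, however many sensors there are.

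Two questions remain. Our upper and lower constants are far apart, even for two classes. Our order is also built from an optimal adaptive policy, so we have not given an efficient way to find it.

## 7 Appendix

Throughout the Appendix, probabilities are taken under class $a$, and we drop the indices $a,b$.

### 7.1 Proof of Lemma 1

Let $s>0$. Follow the value of $r(\cdot)^s$ on the set read so far, which starts at $1$. Stop when the policy stops or when this value first leaves $(1/2,3/2)$. Call the stopped value $M$.

Before stopping, reading sensor $k$ lowers the conditional mean by at most $\frac32h_k(s)$. Therefore
$$1-\mathbf EM\le\tfrac32\,\mathbf E\sum_{k\in V}h_k(s).$$
By (1), $\mathbf EM^{1/s}\le1$. Since $1/s\ge2$, Jensen's inequality gives $\mathbf EM^2\le1$. Hence
$$\mathbf E(M-1)^2\le2(1-\mathbf EM)\le3\,\mathbf E\sum_{k\in V}h_k(s).$$
If $r(V)^s\le1/2$, then $|M-1|\ge1/2$, and Markov's inequality proves the claim.

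For $s=0$ the event is $\{r(V)=0\}$, which is contained in the event for every $s>0$. Let $s\downarrow0$ and use the continuity of $h_k$. ∎

### 7.2 Proof of Lemma 2

Put $\rho=r(V\setminus S)$ and $\xi=r(S\setminus V)$. The factor $r(S\cap V)$ is common to $r(S)$ and $r(V)$, so it suffices to bound the probability of $F=\{\xi>N\rho\}$.

Let $L=\{k:z_k<1\}$. Then $V\setminus S\subseteq L$, and $z_k\ge Nq_k$ on $L$. Define
$$H(s)=\sum_{k\in V\cap L}h_k(s),\qquad\bar H(s)=\mathbf EH(s)=\sum_{k\in L}q_kh_k(s).$$
Let $\mathcal G$ be generated by the transcript and by $S\cap V$. Given $\mathcal G$, the memberships and measurements of the sensors outside $V$ are independent with their original laws. So $\mathbf E[\xi\mid\mathcal G]\le1$, and for every $s\in[0,1]$,
$$\mathbf E[\xi^s\mid\mathcal G]=\prod_{k\notin V}\big(1-z_kh_k(s)\big)\le\exp\big(H(s)-N\bar H(s)\big).\tag{8}$$

**A random exponent.** Let $\sigma$ be the least $s\in[0,1/2]$ such that $\rho^s\le1/2$ or $H(s)\ge1$. Set $\sigma=\infty$ if there is none. Both functions are continuous in $s$, so $\sigma$ is well defined, and it is $\mathcal G$-measurable.

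Let $G(s)=\mathrm P(\sigma\le s)$ for $s\in[0,1/2]$. Since $H$ is concave and nonnegative on $[0,1]$, we have $H(s)\ge H(s')/2$ whenever $s'\le s\le1/2$. Thus $\sigma\le s$ implies $\rho^s\le1/2$ or $H(s)\ge1/2$.

Given $S$ and its measurements, the set $V\setminus S$ is adaptively chosen. Lemma 1 therefore bounds the probability of the first event by $12\bar H(s)$. Markov's inequality bounds that of the second by $2\bar H(s)$. Hence
$$G(s)\le14\,\bar H(s).\tag{9}$$

**The case $\sigma=\infty$.** Here $\rho>1/4$. Markov's inequality gives $\mathrm P(F\mid\mathcal G)\le4/N$.

**The case $\sigma<\infty$.** Discard the event $H(0)>\frac N2\bar H(0)$, which has probability at most $2/N$. If $\sigma>0$, continuity gives $H(\sigma)\le1$. So, whether or not $\sigma=0$,
$$H(\sigma)\le1+\tfrac N2\bar H(\sigma).$$
Moreover, $F$ implies $\xi^\sigma\ge1/2$. For $\sigma>0$ this follows from $\rho^\sigma\ge1/2$, and for $\sigma=0$ it follows from $\xi>0$. By (8) and (9),
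$$\mathrm P(F\mid\mathcal G)\le2e\cdot e^{-N\bar H(\sigma)/2}\le2e\cdot e^{-NG(\sigma)/28}.$$
Because $G$ is the distribution function of $\sigma$, we have $\mathrm P(\sigma<\infty,\ G(\sigma)\le t)\le t$ for all $t\ge0$. It follows that
$$\mathbf E\big[e^{-NG(\sigma)/28}\,\mathbf 1_{\sigma<\infty}\big]\le28/N.$$

Collecting the terms, $\mathrm P(F)\le(4+2+56e)/N\le160/N$. ∎
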